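# Sharp Guarantees for Scalar and Matrix-Valued Kernel Machines via $p$-Sparsified Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel machine can be accelerated by restricting it to $s$ random combinations of the training points, each coefficient being nonzero with probability $p$. El Ahmad, Laforgue and d'Alché-Buc proved that such a sketch is statistically valid, or $K$-satisfiable, for a size $s$ that grows like $1/p^2$. Their condition discards almost no training point, and it covers only scalar and decomposable kernels. We determine, up to universal constants, the size and density needed for arbitrary matrix-valued kernels. With $d$ outputs and effective dimension $N$, the size is $N\log(Nd)/\log N$, and no sketching matrix does better in the worst case. When $d$ and the inverse failure probability are polynomial in $N$, our conditions read $s\gtrsim N$ and $sp\gtrsim\nu\log N$, where $\nu\le1$ is the coherence of the Gram matrix. For sparsified Gaussian sketches, we prove matching lower bounds in all parameter regimes. We deduce excess risk bounds for Lipschitz losses and kernels that need not be decomposable.

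## 1 Introduction

Training a kernel machine on $n$ points involves $n^2$ kernel evaluations. Sketching reduces the size of the problem by parametrizing the solution through a matrix $S\in\mathbb R^{s\times n}$. Yang et al. (2017) isolated a deterministic property of $S$, called $K$-satisfiability, under which sketched kernel ridge regression keeps its accuracy. Gaussian sketches have this property with very few rows, but they still require the whole Gram matrix.

El Ahmad et al. (2023) proposed to keep each entry of a Gaussian or Rademacher sketch with probability $p$. Null columns of $S$ then correspond to columns of the Gram matrix that are never computed. They showed that $K$-satisfiability yields excess risk bounds for Lipschitz losses. Their main result on these sketches (Theorem 5 therein) establishes $K$-satisfiability, with a constant of order $p^{-1/2}$, when
$$s\ge\max\big(C_0d_n/p^2,\ n\delta_n^2\big).\tag{1}$$
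Here $d_n$ is the statistical dimension and $\delta_n$ is the critical radius.

This leaves two questions open. The first is how small $p$ can be. Under (1), a column vanishes with probability at most $\exp(-\sqrt{C_0sd_n})$, while substantial savings require $p<1/s$. Recent progress on sparse subspace embeddings does not settle this question: the sharp results either need logarithmically many nonzeros per column (Heidary, 2026) or control only the smallest singular value (Tropp, 2025).

The second question is how large $s$ must be when one sketch serves $d$ outputs. A decomposable kernel reduces to a scalar one. Sums of decomposable kernels, divergence-free kernels and other general matrix-valued kernels do not. We answer both questions.

**Contributions.**

- We prove $K$-satisfiability of $p$-sparsified sketches for every matrix-valued kernel, with a size and a constant that do not depend on $p$ (Theorem 2). For bounded scalar kernels, $s\asymp n\delta_n^2$ and $p\asymp(\log s)/s^2$ suffice.
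- We prove matching lower bounds (Theorem 3). In particular, sharing a sketch between $d$ outputs costs a factor of order $1+\log d/\log N$ in the worst case.
- We bound the excess risk for general matrix-valued kernels, with no prior bound on the norm of the estimator (Theorem 1).

**Notation.** We write $\|\cdot\|$ for Hilbert space norms and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$. Logarithms are natural. The letter $C$ denotes a universal constant that may change from line to line.

## 2 Sketched Kernel Machines with Lipschitz Losses

This section extends $K$-satisfiability to general matrix-valued kernels and shows that it controls the excess risk.

### 2.1 Scalar Kernels

Let $K\neq0$ be the Gram matrix of a scalar kernel, and let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K/n$. The critical radius $\delta_n$ is the positive solution of
$$\frac1n\sum_{j}\min(\delta_n^2,\mu_j)=\delta_n^4.\tag{2}$$
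A $K$-satisfiable sketch is nearly isometric on the eigenvectors with eigenvalue above $\delta_n^2$, and does not inflate the rest of the spectrum. We now state this at an arbitrary radius and for any number of outputs.

### 2.2 Matrix-valued Kernels

Let $\mathcal K:\mathcal X\times\mathcal X\to\mathbb R^{d\times d}$ be a measurable matrix-valued kernel with separable reproducing kernel Hilbert space $\mathcal H$. Let $K=(\mathcal K(x_i,x_j))_{i,j\le n}\neq0$ be its $nd\times nd$ Gram matrix. For $S\in\mathbb R^{s\times n}$, set $\mathbf S=S\otimes I_d$ and
$$\mathcal H_S=\Big\{\sum_{k=1}^s\sum_{i=1}^nS_{ki}\,\mathcal K(\cdot,x_i)\gamma_k\ :\ \gamma_1,\dots,\gamma_s\in\mathbb R^d\Big\}.$$

Diagonalize $K/n=UDU^\top$ and fix $\delta>0$. Let $U_1$ contain the eigenvectors with eigenvalue larger than $\delta^2$. Let $U_2$ and $D_2$ contain the other eigenvectors and their eigenvalues.

**Definition 1 ($K$-satisfiability).** The matrix $S$ is $K$-satisfiable at radius $\delta$ for the constant $c$ if
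$$\|(\mathbf SU_1)^\top\mathbf SU_1-I\|\le\tfrac12\qquad\text{and}\qquad\|\mathbf SU_2D_2^{1/2}\|\le c\delta.\tag{3}$$

**Definition 2 (Effective dimension and coherence).** Let $W=[\,U_1,\ \delta^{-1}U_2D_2^{1/2}\,]$, and split it into blocks $W_1,\dots,W_n$ of $d$ rows each. We set
$$N_\delta=\Big\|\sum_{i=1}^nW_iW_i^\top\Big\|,\qquad\nu_\delta=\max_{i\le n}\|W_i\|^2.$$

The matrix $WW^\top$ is $K/(n\delta^2)$ with its eigenvalues truncated at one. Thus $N_\delta$ is the norm of its partial trace over the sample, and measures the degrees of freedom of the most demanding output direction. If $\|\mathcal K(x,x)\|\le\kappa$ for all $x$, then
$$\nu_\delta\le\min\{1,\kappa/(n\delta^2)\}.\tag{4}$$
For $d=1$, equation (2) gives $N_{\delta_n}=n\delta_n^2$.

**Remark 1.** For $d=1$ and $\delta=\delta_n$, Definition 1 is the one used by El Ahmad et al. (2023), except that they place one more eigenvector in $U_1$. Theorem 2 and its proof hold unchanged with their convention, provided $W$ is defined accordingly. One then has $N_{\delta_n}\le n\delta_n^2+1$ and $\nu_{\delta_n}\le1$.

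Now let $(x_i,y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)$. Denote the risk by $\mathcal R(f)=\mathbb E\,\ell(f(X),Y)$ and its empirical version by $\mathcal R_n(f)$. The sketched estimator $\tilde f$ is any minimizer of $\mathcal R_n(f)+\frac\lambda2\|f\|^2$ over $\mathcal H_S$.

**Assumption 1.** Each map $\ell(\cdot,y)$ is $L$-Lipschitz on $\mathbb R^d$, and $\mathbb E|\ell(0,Y)|<\infty$.

**Assumption 2.** For all $x$, we have $\|\mathcal K(x,x)\|\le\kappa$ and $\operatorname{Tr}\mathcal K(x,x)\le\bar\kappa$.

**Theorem 1.** *Under Assumptions 1 and 2, fix $f\in\mathcal H$, $\lambda>0$ and $t\ge1$. With probability at least $1-2e^{-t}$ over the sample, the following holds for all $\delta$, $c$ and $S$. If $S$ is $K$-satisfiable at radius $\delta$ for $c$, then*
$$\mathcal R(\tilde f)\le\mathcal R(f)+\sqrt{1+2c^2}\,L\delta\|f\|+\lambda\|f\|^2+\frac{CL^2(\bar\kappa+\kappa t)}{\lambda n}.$$

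*Proof sketch.* By (3), a function orthogonal to $\mathcal H_S$ is small on the sample. Projecting $f$ onto $\mathcal H_S$ therefore barely changes its empirical risk. The generalization error is bounded on balls of all radii around $f$ and absorbed by the penalty. The full proof is in Appendix A.1. ∎

For $\lambda\asymp n^{-1/2}$, the excess risk is $O(\delta+n^{-1/2})$. Compared with Theorems 2 and 4 of El Ahmad et al. (2023), the kernel is arbitrary and $\tilde f$ is not assumed to lie in a fixed ball. The argument is standard; Della Vecchia et al. (2024) prove bounds of this type for scalar Nyström estimators. The main work lies in verifying (3).

## 3 Size and Density of $p$-Sparsified Sketches

**Definition 3 (El Ahmad et al., 2023).** Let $p\in(0,1]$. A $p$-sparsified sketch has entries $S_{ki}=B_{ki}R_{ki}/\sqrt{sp}$, where all the variables are independent and the $B_{ki}$ are Bernoulli with parameter $p$. It is called $p$-SR if the $R_{ki}$ are Rademacher, and $p$-SG if they are standard Gaussian.

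Our main result is the following.

**Theorem 2.** *There is a universal constant $C_\star$ with the following property. Fix a kernel with $d$ outputs, a sample and a radius $\delta$. Let $N\ge\max(2,N_\delta)$, $\nu\in[\nu_\delta,1]$, $t\ge1$ and $q=t+\log(Nd)$. Suppose that*
$$s\ge C_\star\Big(\frac{N\log(Nd)}{\log N}+t\Big),\tag{5}$$
$$sp\ge C_\star\,q\,\min\Big\{1,\ \nu\Big(1+\frac q{\log(s/q)}\Big)\Big\}.\tag{6}$$
*Then, with probability at least $1-e^{-t}$, a $p$-SR or $p$-SG sketch is $K$-satisfiable at radius $\delta$ for $c=\sqrt{3/2}$.*

*Proof sketch.* Both parts of (3) follow from a bound on $W^\top(\mathbf S^\top\mathbf S-I)W$. As in Heidary (2026), we bound moments by letting the random matrix act on low-degree polynomials of the entries. Two further ingredients are needed.

The first is an inequality for operators that share one tensor factor (Lemma 2). It produces the ratio $\log(Nd)/\log N$.

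The second is to reveal the support of $S$ in two stages. The first stage has an intermediate density, chosen so that no row retains many aligned blocks $W_i$. The moment bound is applied to the second stage only, and this gives the sharp dependence on $\nu$. The full proof is in Appendix A.2. ∎

Condition (5) implies $s\ge C_\star q$. The logarithm in (6) is therefore positive, and $p=1$ is always allowed. For $d=\nu=1$ and $t$ proportional to $sp$, the theorem covers the range (1), up to the constant in front of $n\delta_n^2$. In that range it replaces $c\asymp p^{-1/2}$ by an absolute constant. The sketching term in Theorem 1 becomes $2L\delta\|f\|$ for every admissible $p$.

**Computational consequences.** The decomposition trick of El Ahmad et al. (2023) needs only the columns of the Gram matrix indexed by the $s'$ non-null columns of $S$. We have $\mathbb E s'\le nsp$.

**Corollary 1.** *For every $A\ge2$ there is a constant $C_A$ such that the following holds. Let $N=\max(2,N_\delta)$ and suppose that $d\le N^A$. If*
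$$s\ge C_AN\qquad\text{and}\qquad sp\ge C_A\nu_\delta\log N,$$
*then $S$ is $K$-satisfiable at radius $\delta$ for $\sqrt{3/2}$ with probability at least $1-N^{-A}$. Under Assumption 2, the smallest such $p$ gives $\mathbb Es'\le C_A\kappa\delta^{-2}\log N$.*

*Proof.* Take $t=A\log N$, so that $q\le(2A+1)\log N$. For $C_A\ge2A+1$ we have $s/q\ge\sqrt N$, and hence $q/\log(s/q)\le4A+2$. Conditions (5) and (6) follow for $C_A$ large enough. The last claim follows from (4). ∎

For a bounded scalar kernel at its critical radius, we may thus take $s\asymp\max(2,n\delta_n^2)$ and $p\asymp(\log s)/s^2$. This reaches the regime $p<1/s$, which El Ahmad et al. (2023) found effective in experiments but could not analyze.

As an example, take a first-order Sobolev kernel with $d_n\asymp n\delta_n^2\asymp n^{1/3}$, and let $s\asymp n^{1/3}$. Condition (1) forces $p\asymp1$ and $s'\asymp n$. Corollary 1 allows $p\asymp n^{-2/3}\log n$ and $\mathbb Es'=O(n^{2/3}\log n)$.

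**Related works.** Chen and Yang (2021) prove $K$-satisfiability of accumulation sketches under an incoherence condition, with polylogarithmic losses in size and density.

The other closest results concern $d=1$ and a matrix $W$ with $N$ orthonormal columns. Chenakkod et al. (2024) obtain $s\asymp N$ with polylogarithmic sparsity, and give versions adapted to leverage scores. For sparse sign matrices, Tropp (2025) bounds the smallest singular value when $s\gtrsim N$ and $sp\gtrsim\nu\log N$. Tikhomirov (2026) bounds the largest one when $s\gtrsim N(\log\log N)^2$ and $sp\ge\log s$.

Heidary (2026) proves the Nelson–Nguyen conjecture for SparseStack through a moment bound for independent sparse signs. The case $d=\nu=1$ of Theorem 2, for $p$-SR sketches and orthonormal $W$, essentially follows from that work, and we do not claim it. Lemma 1 adapts its operator method, including the passage from sets of entries to labelled tensors. Lemma 2 extends its shared-factor inequality from $d=1$ to all $d$. Bandeira et al. (2026) develop related operator methods for Gaussian matrices, and Huusari and Kadri (2021) use partial traces to study non-decomposable kernels.

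To our knowledge, the sharp two-sided density (6) is new even for $d=1$, and the sharp size (5) is new even for dense Gaussian sketches. A matrix Bernstein inequality applied to the rows would require at least $s\gtrsim N\log(Nd)$.

## 4 Lower Bounds

**Theorem 3.** *There is a universal constant $c_0>0$ with the following property. Let $N\ge2$, $d\ge1$ and $1/\nu\ge1$ be integers, let $t\ge1$, and set $q=t+\log(Nd)$. For each claim below, there are a kernel with $d$ outputs, a sample and a radius with $N_\delta=N$ and $\nu_\delta\le\nu$, such that the claim holds for every constant $c$ in (3). When $d=1$, the radius is the critical one.*

*(i) No matrix with fewer than $N\log(Nd)/(10\log N)$ rows is $K$-satisfiable.*

*(ii) If a $p$-SG sketch is $K$-satisfiable with probability at least $1-e^{-t}$, then*
$$s\ge c_0t\qquad\text{and}\qquad sp\ge c_0\,q\,\min\Big\{1,\ \nu\Big(1+\frac q{\log(2+s/q)}\Big)\Big\}.$$
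*If a $p$-SR sketch with $p\le1/2$ has the same guarantee, then $sp\ge\nu q/4$.*

*Proof sketch.* For (i), the Gram matrix is built from the projector onto symmetric tensors. A sketch that annihilates one vector $v$ also annihilates the tensor power $v\otimes\dots\otimes v$, which lies in the range of this projector. For (ii), the sample consists of $Nd$ orthogonal clusters. The sketch fails if it misses a cluster, or if one row meets a cluster too often. The full proof is in Appendix A.3. ∎

Conditions (5) and (6) are thus optimal for $p$-SG sketches, jointly in $N$, $d$, $\nu$ and $t$. Corollary 1 is also optimal for $p$-SR sketches.

## 5 Conclusion

We have characterized the worst-case size and density at which sparsified Gaussian sketches are $K$-satisfiable, for all scalar and matrix-valued kernels. The same conditions suffice for Rademacher entries, although we have not shown that the term $q/\log(s/q)$ is needed for them. Our lower bounds concern $K$-satisfiability. They do not rule out risk bounds obtained by other means for smaller or sparser sketches.

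## A Technical Proofs

### A.1 Proof of Theorem 1

**Approximation.** Let $\Phi g=n^{-1/2}(g(x_i))_{i\le n}\in\mathbb R^{nd}$. Then $\Phi\Phi^*=K/n$, and $\mathcal H_S$ is the range of $\Phi^*\mathbf S^\top$.

Let $f_S$ be the orthogonal projection of $f$ onto $\mathcal H_S$, and let $g=f-f_S$. Then $\mathbf S\Phi g=0$. By the singular value decomposition of $\Phi$, we can write $\Phi g=U_1y+U_2D_2^{1/2}z$ with $\|z\|\le\|g\|\le\|f\|$. By (3),
$$\|y\|^2\le2\|\mathbf SU_1y\|^2=2\|\mathbf SU_2D_2^{1/2}z\|^2\le2c^2\delta^2\|f\|^2.$$
Hence $\|\Phi g\|\le\sqrt{1+2c^2}\,\delta\|f\|$. We also have $\mathcal R_n(f_S)\le\mathcal R_n(f)+L\|\Phi g\|$ and $\|f_S\|\le\|f\|$. The minimality of $\tilde f$ therefore gives
$$\mathcal R_n(\tilde f)-\mathcal R_n(f)\le\sqrt{1+2c^2}\,L\delta\|f\|+\tfrac\lambda2\|f\|^2-\tfrac\lambda2\|\tilde f\|^2.\tag{7}$$

**Generalization.** For $g\in\mathcal H$, set $\Delta(g)=(\mathcal R-\mathcal R_n)(f+g)-(\mathcal R-\mathcal R_n)(f)$. Maurer (2016) shows that, for $L$-Lipschitz maps $\phi_i:\mathbb R^d\to\mathbb R$ and independent signs,
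$$\mathbb E\sup_g\sum_i\epsilon_i\phi_i(g(x_i))\le\sqrt2L\,\mathbb E\sup_g\sum_{i,j}\epsilon_{ij}\,g(x_i)_j.$$
Over the ball $\|g\|\le r$, the last expectation is at most $r\sqrt{n\bar\kappa}$. By symmetrization, $\mathbb E\sup_{\|g\|\le r}\Delta(g)\le Lr\sqrt{8\bar\kappa/n}$. Changing one observation changes the supremum by at most $2Lr\sqrt\kappa/n$. By McDiarmid's inequality, with probability at least $1-e^{-u}$,
$$\sup_{\|g\|\le r}\Delta(g)\le Lr\big(\sqrt{8\bar\kappa}+\sqrt{2\kappa u}\big)/\sqrt n.$$

Let $\gamma=L(\sqrt{8\bar\kappa}+\sqrt{2\kappa t})/\sqrt n$. Apply this bound with $r=j\gamma/\lambda$ and $u=jt$ for every integer $j\ge1$. The total failure probability is at most $2e^{-t}$. On the remaining event, for any $g$ and $j=1+\lfloor\lambda\|g\|/\gamma\rfloor$,
$$\Delta(g)\le j^{3/2}\frac{\gamma^2}\lambda\le\Big(\frac{(j-1)^2}4+C\Big)\frac{\gamma^2}\lambda\le\frac\lambda4\|g\|^2+\frac{C\gamma^2}\lambda.$$
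Take $g=\tilde f-f$, use $\|g\|^2\le2\|\tilde f\|^2+2\|f\|^2$, and add (7). ∎

### A.2 Proof of Theorem 2

**Notation.** Fix $d$ and $\alpha,\beta>0$ with $w:=\alpha/\beta\ge2$. A family of matrices $V_{ki}\in\mathbb R^{d\times r}$, with $i\in[n]$, is *admissible* if for every $k$,
$$\Big\|\sum_iV_{ki}V_{ki}^\top\Big\|\le\alpha,\qquad\Big\|\sum_iV_{ki}^\top V_{ki}\Big\|\le\beta.\tag{8}$$

Consider an admissible family with $k\in[m]$. We identify $\mathbb R^r\otimes(\mathbb R^n)^{\otimes m}$ with the space of functions $\Psi:[n]^m\to\mathbb R^r$, and define positive semidefinite operators $H_1,\dots,H_m$ on it by
$$\langle\Psi,H_k\Psi\rangle=\sum_{(i_l)_{l\ne k}}\Big\|\sum_{i_k}V_{ki_k}\Psi(i_1,\dots,i_m)\Big\|^2.$$
Thus $H_k$ acts as the block matrix $(V_{ki}^\top V_{kj})_{i,j}$ on $\mathbb R^r$ and the $k$-th copy of $\mathbb R^n$, and as the identity on the other copies. This block matrix has norm at most $\alpha$ and rank at most $d$.

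Let $\Lambda_m$ be the supremum of $\|H_1+\dots+H_m\|$ over all $n$, $r$ and admissible families. It is at most $m\alpha$, and it is nondecreasing in $m$.

#### A.2.1 Moments of a sum of sparse blocks

Let $\pi\in(0,1]$. Let $\xi_{ki}$, for $k\in[s]$ and $i\in[n]$, be i.i.d. copies of $\xi=BR/\sqrt\pi$. Here $B$ is Bernoulli with parameter $\pi$, and $R$ is an independent Rademacher or standard Gaussian variable. For an admissible family, set
$$G_k=\sum_i\xi_{ki}V_{ki},\qquad\Sigma=\sum_{k,i}V_{ki}^\top V_{ki},\qquad Z=G^\top G-\Sigma,$$
where $G$ is obtained by stacking $G_1,\dots,G_s$ vertically.

**Lemma 1.** *Let $m\ge1$ be an integer and $\eta=\Lambda_{2m}+\beta m/\pi$. Then*
$$\mathbb E\operatorname{Tr}Z^{2m}\le\Big[C\big(\eta+\sqrt{\eta\|\Sigma\|}\big)\Big]^{2m-2}\,(2\alpha+3\beta/\pi)\operatorname{Tr}\Sigma.$$

*Proof.* **Step 1: decomposition of one entry.** Let $h_0=1,\ h_1=\xi,\ h_2,\dots$ be the orthonormal polynomials of $\xi$. Since $\xi$ is symmetric,
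$$\xi h_j=\gamma_{j+1}h_{j+1}+\gamma_jh_{j-1},\qquad\gamma_0=0,\quad\gamma_1=1.$$
In the Rademacher case the sequence terminates, and the later $\gamma_j$ are zero.

We claim that $\gamma_j^2\le\mathbb E[\xi^2h_{j-1}(\xi)^2]\le4j/\pi$. In the Rademacher case this follows from $\xi^2\le1/\pi$. For a standard Gaussian $g$ and a polynomial $\phi$ of degree less than $j$, the Hermite recurrence gives $\mathbb E[g^2\phi(g)^2]\le4j\,\mathbb E\phi(g)^2$. So in the Gaussian case,
$$\mathbb E[\xi^2h_{j-1}(\xi)^2]=\mathbb E\big[g^2h_{j-1}(g/\sqrt\pi)^2\big]\le4j\,\mathbb Eh_{j-1}(g/\sqrt\pi)^2\le4j/\pi.$$

Define the operator $a$ by $ah_1=h_0$ and $ah_j=0$ for $j\ne1$. Write multiplication by $\xi$ as $a+a^*+b$. Then $b$ is symmetric and $bh_0=0$. For $\phi=\sum_j\phi_jh_j$,
$$\|b\phi\|^2\le2\sum_{j\ge1}(\gamma_{j+1}^2+\gamma_j^2)\phi_j^2\le\frac{24}\pi\sum_jj\phi_j^2.$$
Let $Q=I-aa^*$ be the projection onto the orthogonal complement of $h_0$.

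For a *site* $e=(k,i)$, let $a_e,b_e,Q_e$ be these operators acting on the variable $\xi_e$. Operators at different sites commute. Let $\mathcal P$ be the space of $\mathbb R^r$-valued polynomials in the $\xi_e$ of degree at most $2m$, with the $L^2$ norm. Fix a unit vector $\psi\in\mathcal P$. Expanding it in the products $\prod_eh_{j_e}(\xi_e)$ gives
$$\sum_e\|a_e\psi\|^2\le\sum_e\|Q_e\psi\|^2\le2m,\qquad\sum_e\|b_e\psi\|^2\le48m/\pi.\tag{9}$$
Write $G=G_-+G_++G_\circ$, where the three terms are obtained by replacing each $\xi_e$ with $a_e$, $a_e^*$ and $b_e$ respectively.

**Step 2: the terms $G_\circ$ and $G_+$.** For any $k$ and any $\mathbb R^r$-valued functions $\phi_1,\dots,\phi_n$ in $L^2$, the inequality $2|\langle x,y\rangle|\le\|x\|^2+\|y\|^2$ and (8) give
$$\sum_{i,j}|\langle V_{ki}\phi_j,V_{kj}\phi_i\rangle|\le\sum_{i,j}\|V_{ki}\phi_j\|^2\le\beta\sum_j\|\phi_j\|^2.\tag{10}$$
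The $b_e$ are symmetric and commute with each other. By (9) and (10),
$$\|G_\circ\psi\|^2=\sum_{k,i,j}\langle V_{ki}b_{kj}\psi,V_{kj}b_{ki}\psi\rangle\le48\beta m/\pi.$$
Separating the diagonal terms, we similarly obtain
$$\|G_+\psi\|^2=\sum_e\big(\|V_e\psi\|^2-\|V_eQ_e\psi\|^2\big)+\sum_k\sum_{i\ne j}\langle V_{ki}a_{kj}\psi,V_{kj}a_{ki}\psi\rangle.$$
Since $\|V_e\|^2\le\beta$, (9) and (10) yield
$$\big|\,\|G_+\psi\|^2-\langle\psi,\Sigma\psi\rangle\big|\le4\beta m.$$

**Step 3: the term $G_-$.** We show that $\|G_-\psi\|^2\le\Lambda_{2m}\|\psi\|^2$. Group the products $\prod_eh_{j_e}(\xi_e)$ according to their factors of index at least two and the number $j$ of their factors of index one. Different groups have orthogonal images under $G_-$. We may therefore assume that $\psi$ belongs to one group, with $1\le j\le2m$, since the image is zero when $j=0$.

Let $\psi_T\in\mathbb R^r$ be the coefficient of the product whose set of index-one sites is $T$, with $\psi_T=0$ if the group has no such product. Define $\Psi(e_1,\dots,e_j)=\psi_{\{e_1,\dots,e_j\}}/\sqrt{j!}$ for distinct sites, and zero otherwise. Then $\|\Psi\|=\|\psi\|$, and
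$$\begin{aligned}\|G_-\psi\|^2&=\sum_{|T|=j-1}\sum_k\Big\|\sum_{i:(k,i)\notin T}V_{ki}\psi_{T\cup\{(k,i)\}}\Big\|^2\\&=\sum_{k_1,\dots,k_j}\ \sum_{l=1}^j\ \sum_{(i_u)_{u\ne l}}\Big\|\sum_{i_l}V_{k_li_l}\Psi\big((k_1,i_1),\dots,(k_j,i_j)\big)\Big\|^2.\end{aligned}$$
Indeed, each term of the first line appears $j\,(j-1)!$ times in the second, with weight $1/j!$. For fixed $k_1,\dots,k_j$, the family $(V_{k_li})_{l,i}$ is admissible. The last expression is thus at most $\Lambda_j\|\Psi\|^2$.

**Step 4: moments.** By Steps 2 and 3, $\|(G_-+G_\circ)\psi\|^2\le C\eta$ and $\|G_+\psi\|^2\le\|\Sigma\|+4\eta$. Expanding $\|G\psi\|^2$ gives
$$|\langle\psi,Z\psi\rangle|=\big|\,\|G\psi\|^2-\langle\psi,\Sigma\psi\rangle\big|\le\varepsilon:=C\big(\eta+\sqrt{\eta\|\Sigma\|}\big).$$
So the compression to $\mathcal P$ of multiplication by $Z$ has norm at most $\varepsilon$. For a constant vector $v$, the functions $Zv,\dots,Z^mv$ all lie in $\mathcal P$. Hence $\|Z^mv\|_{L^2}\le\varepsilon^{m-1}\|Zv\|_{L^2}$. Summing the squares over an orthonormal basis gives
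$$\mathbb E\operatorname{Tr}Z^{2m}\le\varepsilon^{2m-2}\,\mathbb E\operatorname{Tr}Z^2.$$

Finally, the variables $\xi_e^2-1$ and $\xi_{ki}\xi_{kj}$, $i<j$, are mutually orthogonal, and $\mathbb E\xi^4\le3/\pi$. Therefore
$$\mathbb E\operatorname{Tr}Z^2\le\frac3\pi\sum_e\|V_e^\top V_e\|_F^2+2\sum_{k,i,j}\|V_{ki}^\top V_{kj}\|_F^2.$$
The first sum is at most $\beta\operatorname{Tr}\Sigma$. The second equals $\sum_k\|\sum_iV_{ki}V_{ki}^\top\|_F^2$, which is at most $\alpha\operatorname{Tr}\Sigma$. ∎

#### A.2.2 Operators sharing a tensor factor

The next lemma says that only about $\log(wd)/\log w$ of the operators $H_k$ can be large on the same vector. It is a quantitative instance of the principle known in quantum information as monogamy of entanglement.

**Lemma 2.** *For every $m\ge1$,*
$$\Lambda_m\le C\Big(\alpha\frac{\log(wd)}{\log w}+\beta m\Big).$$

*Proof.* **Step 1: a first bound.** Fix an admissible family and let $\Pi_k=H_k/\alpha$. View $\Pi_k$ as an operator on $\mathbb R^r$ and the $k$-th copy of $\mathbb R^n$, and let $\operatorname{Tr}_k$ denote the partial trace over that copy. Then
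$$0\preceq\Pi_k\preceq I,\qquad\|\Pi_k\|_F^2\le d,\qquad\operatorname{Tr}_k\Pi_k^2\preceq\operatorname{Tr}_k\Pi_k=\frac1\alpha\sum_iV_{ki}^\top V_{ki}\preceq\frac1wI.$$

Let $\Omega$ be a product of the $\Pi_k$ in which $j\ge1$ distinct indices occur. View it as an operator on $\mathbb R^r$ and the corresponding $j$ copies of $\mathbb R^n$ only. We claim that
$$\|\Omega\|_F^2\le d\,w^{1-j}.$$
This holds for a single factor. Multiplying on the left by a factor whose index has already occurred does not increase the Frobenius norm. If the index $k$ is new, then
$$\|\Pi_k(\Omega\otimes I_n)\|_F^2=\operatorname{Tr}\big[\Omega\Omega^\top(\operatorname{Tr}_k\Pi_k^2\otimes I)\big]\le\|\Omega\|_F^2/w.$$
The claim follows by induction on the length of the product.

Tensoring with an identity does not change operator norms, so $\|\Omega\|\le\sqrt{wd}\;w^{-j/2}$ on the whole space. This also holds for the empty product. Now expand the exponential, and group the products by the number of occurrences of each index. For $u>0$, this gives
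$$\exp\Big(u\Big\|\sum_k\Pi_k\Big\|\Big)=\Big\|\exp\Big(u\sum_k\Pi_k\Big)\Big\|\le\sqrt{wd}\,\Big(1+\frac{e^u-1}{\sqrt w}\Big)^m.$$
For $u=\frac12\log w$, the right-hand side is at most $2^m\sqrt{wd}$. Hence, for every $m$,
$$\Lambda_m\le\alpha\,\frac{\log(wd)+2m}{\log w}.\tag{11}$$

**Step 2: improving the dependence on $m$.** Fix an admissible family with $k\in[m]$, and set $\Theta=\alpha\log(wd)/\log w+\beta m$. Form $G$, $\Sigma$ and $Z$ with standard Gaussian variables, so that $\pi=1$.

We apply Lemma 1 at the order $m_0=\lceil\log(wd)\rceil\le2\log(wd)$. By (11) and $\beta\le\alpha/\log w$, we have $\Lambda_{2m_0}+\beta m_0\le11\Theta$. Moreover, $\|\Sigma\|\le\beta m\le\Theta$ and
$$(2\alpha+3\beta)\operatorname{Tr}\Sigma\le4\alpha^2md=4wd\cdot\alpha\cdot\beta m\le4wd\,\Theta^2.$$
Taking the $2m_0$-th root gives $\mathbb E\|Z\|\le C\Theta$, and thus $\mathbb E\|G\|\le C\sqrt\Theta$.

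By Cauchy–Schwarz and (8), $\|G\|$ is a $\sqrt\beta$-Lipschitz function of $(\xi_{ki})$. Gaussian concentration therefore yields
$$\big\|\,\|G\|\,\big\|_{L^{2m+2}}\le\mathbb E\|G\|+C\sqrt{\beta m}\le C\sqrt\Theta.$$

Given a unit vector $\Psi$, define
$$\psi=\sum_{i_1,\dots,i_m}\Psi(i_1,\dots,i_m)\,\xi_{1i_1}\cdots\xi_{mi_m}.$$
Then $\|\psi\|_{L^2}=1$. Let $\mathbb E_k$ denote expectation over $\xi_{k1},\dots,\xi_{kn}$. We have $\langle\Psi,H_k\Psi\rangle=\|\mathbb E_k[G_k\psi]\|_{L^2}^2\le\|G_k\psi\|_{L^2}^2$.

Gaussian hypercontractivity (Janson, 1997, Chapter 5) states that $\|\psi\|_{L^u}\le(u-1)^{m/2}\|\psi\|_{L^2}$ for $u\ge2$ and polynomials of degree at most $m$. It extends to vector-valued polynomials by Minkowski's inequality. In particular, $\|\psi\|_{L^{2+2/m}}\le e$. By Hölder's inequality,
$$\sum_k\langle\Psi,H_k\Psi\rangle\le\|G\psi\|_{L^2}^2\le\big\|\,\|G\|\,\big\|_{L^{2m+2}}^2\,\|\psi\|_{L^{2+2/m}}^2\le C\Theta.\qquad∎$$

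#### A.2.3 Revealing the support in two stages

We use the intrinsic-dimension Chernoff and Bernstein inequalities in the following form.

**Lemma 3 (Tropp, 2015, Theorems 7.2.1 and 7.7.1).** *Let $Y$ be a finite sum of independent positive semidefinite matrices, each of norm at most $R$. Suppose that $\|\mathbb EY\|\le\sigma$ and $\operatorname{Tr}\mathbb EY\le\omega\sigma$. Then*
$$\mathbb P(\|Y\|\ge x)\le2(\omega+1)(e\sigma/x)^{x/R}\qquad\text{for }x\ge\sigma+R,$$
$$\mathbb P(\|Y-\mathbb EY\|\ge x)\le8(\omega+1)\exp\Big(\frac{-x^2/2}{R\sigma+Rx/3}\Big)\qquad\text{for }x\ge\sqrt{R\sigma}+R/3.$$

To obtain this form, append a null row and column to the summands. Then use $\operatorname{diag}(\mathbb EY,\sigma)$ as a bound on the mean, and $R\operatorname{diag}(\mathbb EY,\sigma)$ as a bound on the variance.

*Proof of Theorem 2.* The only properties of $W$ that we use are
$$\sum_iW_i^\top W_i\preceq I,\qquad\Big\|\sum_iW_iW_i^\top\Big\|\le N,\qquad\|W_i\|^2\le\nu.$$
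They imply $\operatorname{Tr}W^\top W\le Nd$. It suffices to prove that, with probability at least $1-e^{-t}$,
$$\|W^\top\mathbf S^\top\mathbf SW-W^\top W\|\le\tfrac12,\tag{12}$$
since the two diagonal blocks of this matrix give (3) with $c=\sqrt{3/2}$.

**Choice of parameters.** Set
$$\theta=(s/q)^{1/4},\qquad J=16\Big(1+\frac q{\log(s/q)}\Big),\qquad N'=\max(N,\theta^2),\qquad\alpha=\frac{e^2N'}s.$$
By (5), $\theta\ge C_\star^{1/4}$, and we may assume that $\theta\ge e^2$. Define
$$(\rho,\beta)=\begin{cases}(1,\ 1/s)&\text{if }\nu J>1,\\ \big(\max(p,\nu J/\theta),\ \theta/s\big)&\text{if }\nu J\le1,\end{cases}$$
and let $\pi=p/\rho$. Both $\rho$ and $\pi$ lie in $(0,1]$.

We can realize the sketch as $S_{ki}=\tau_{ki}\xi_{ki}/\sqrt{s\rho}$. Here the $\xi_{ki}$ are as in Appendix A.2.1, and the $\tau_{ki}$ are further independent Bernoulli variables with parameter $\rho$. Put $V_{ki}=\tau_{ki}W_i/\sqrt{s\rho}$. Then $G=\mathbf SW$ and $\mathbb E\Sigma=W^\top W$.

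**First stage.** Let $\mathcal E$ be the event that $(V_{ki})$ is admissible and $\|\Sigma-W^\top W\|\le1/4$. It depends only on $\tau$. If $\nu J>1$, it holds surely.

Suppose that $\nu J\le1$, so that $\theta\rho/\nu\ge J$. For each $k$, we apply the first inequality of Lemma 3 twice, with $R=\nu$ and $\omega=Nd$:
$$\mathbb P\Big(\Big\|\sum_i\tau_{ki}W_i^\top W_i\Big\|\ge\theta\rho\Big)\le3Nd\,(e/\theta)^J\qquad(\sigma=\rho),$$
$$\mathbb P\Big(\Big\|\sum_i\tau_{ki}W_iW_i^\top\Big\|\ge e^2N'\rho\Big)\le3Nd\,e^{-\theta J}\qquad(\sigma=N'\rho).$$
In both cases the threshold is at least $2\max(\sigma,R)$, so the lemma applies. Both right-hand sides are at most
$$3Nd\,\theta^{-J/2}=3Nd\,(q/s)^2e^{-2q}.$$
By a union bound over $k$ and the identity $Nd\,e^{-q}=e^{-t}$, admissibility fails with probability at most $6(q/s)\,qe^{-q}e^{-t}\le e^{-t}/3$.

Next, (6) implies $sp\ge C_\star q\nu$. The summands of $\Sigma$ thus have norm at most $\nu/(s\rho)\le1/(C_\star q)$. The second inequality of Lemma 3, with $\sigma=1$ and $x=1/4$, gives
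$$\mathbb P\big(\|\Sigma-W^\top W\|\ge1/4\big)\le12Nd\,e^{-C_\star q/35}\le e^{-t}/3$$
for $C_\star$ large enough. Hence $\mathbb P(\mathcal E^c)\le2e^{-t}/3$.

**Second stage.** We claim that
$$\varepsilon_0:=\alpha\frac{\log(wd)}{\log w}+\frac{\beta q}\pi\le\frac C{\sqrt{C_\star}}.$$
Since $w=\alpha/\beta\ge e^2\sqrt{N'}$, the first term is at most $e^2N's^{-1}(1+2\log d/\log N')$.

- If $N'=N$, this is at most $2e^2/C_\star$ by (5).
- If $N'=\theta^2$, it is at most $e^2\theta^2q/s=e^2\theta^{-2}$.

For the second term, (6) gives $sp\ge C_\star q\min(1,\nu J)/16$.

- If $\nu J>1$, then $\beta q/\pi=q/(sp)\le16/C_\star$.
- If $\nu J\le1$, then $\beta q/\pi=\max\{\theta q/s,\ \nu Jq/(sp)\}\le\max\{\theta^{-3},16/C_\star\}$.

This proves the claim.

Now condition on $\tau$ in the event $\mathcal E$, and apply Lemma 1 with $m=\lceil q\rceil$. By Lemma 2, $\eta\le C\varepsilon_0$. We also have $\|\Sigma\|\le5/4$ and $2\alpha+3\beta/\pi\le3\varepsilon_0$. So for $C_\star$ large enough,
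$$\mathbb E[\operatorname{Tr}Z^{2m}\mid\tau]\le(4e)^{-2m}\operatorname{Tr}\Sigma\qquad\text{on }\mathcal E.$$
Markov's inequality and $\mathbb E\operatorname{Tr}\Sigma\le Nd$ give
$$\mathbb P\big(\mathcal E\cap\{\|Z\|>1/4\}\big)\le Nd\,e^{-2q}\le e^{-t}/3.$$
On $\mathcal E\cap\{\|Z\|\le1/4\}$, the triangle inequality gives (12). ∎

### A.3 Proof of Theorem 3

Both instances have the same form. Let $h=1/\nu$. Let $\Pi$ be an orthogonal projector on $\mathbb R^m\otimes\mathbb R^d$, whose $d\times d$ blocks $\Pi_{xx'}$ satisfy $\|\sum_x\Pi_{xx}\|=N$. On $\mathcal X=[m]$, define $\mathcal K(x,x')=(2N/h)\Pi_{xx'}$. Take the sample containing each point $h$ times, and let $\delta^2=N/n$.

Then $K/n=2\delta^2P$, where $P=(\Pi_{x_ix_j}/h)_{i,j}$ is an orthogonal projector. It follows that $WW^\top=U_1U_1^\top=P$, so $N_\delta=N$ and $\nu_\delta\le\nu$. When $d=1$, this $\delta$ solves (2).

#### A.3.1 First claim

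Let
$$k=1+\Big\lfloor\frac{\log d}{4\log N}\Big\rfloor,\qquad m=(N-1)k+1.$$
Let $\mathrm{Sym}^j$ be the space of symmetric tensors in $(\mathbb R^m)^{\otimes j}$. The dimension of $\mathrm{Sym}^{k-1}$ is $\binom{Nk-1}{k-1}$. This equals $1$ if $k=1$. If $k\ge2$, it is at most $(2eN)^{k-1}\le N^{4(k-1)}\le d$. We may therefore embed $\mathrm{Sym}^{k-1}$ isometrically in $\mathbb R^d$.

Let $\Pi$ be the projector onto $\mathrm{Sym}^k\subset\mathbb R^m\otimes\mathrm{Sym}^{k-1}$. On $\mathbb R^m\otimes\mathrm{Sym}^{k-1}$, it equals $\frac1k(I+\sum_{j=2}^kT_j)$, where $T_j$ exchanges the tensor factors $1$ and $j$. The partial trace of $T_j$ over the first factor is the identity. Hence $\sum_x\Pi_{xx}$ is $(m+k-1)/k=N$ times the projector onto $\mathrm{Sym}^{k-1}$, as required.

Let $S$ be any matrix with $s<m$ rows. There is a nonzero $v\in\mathbb R^m$ such that $S(v_{x_i})_{i\le n}=0$. Since $v^{\otimes k}\in\mathrm{Sym}^k$, the nonzero vector $(v_{x_i}v^{\otimes(k-1)})_{i\le n}$ lies in the range of $U_1$. It is annihilated by $\mathbf S$, so (3) fails. Finally,
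$$m\ge\frac{Nk}2\ge\frac N2\max\Big(1,\frac{\log d}{4\log N}\Big)\ge\frac{N\log(Nd)}{10\log N}.\qquad∎$$

#### A.3.2 Second claim

Take $m=Nd$ and index the points by $(j,u)\in[d]\times[N]$. Let $\Pi$ be block diagonal, with block $e_je_j^\top$ at the point $(j,u)$. In the natural basis of the range of $P$, the diagonal entries of $(\mathbf SU_1)^\top\mathbf SU_1$ are $Nd$ independent copies of
$$Y=\frac1h\sum_{k=1}^s\Big(\sum_{i=1}^hS_{ki}\Big)^2.$$

Let $\varphi=\mathbb P(|Y-1|>1/2)$ and $\zeta=hsp$. The assumed guarantee gives $1-e^{-t}\le(1-\varphi)^{Nd}\le e^{-Nd\varphi}$. Hence $Nd\,\varphi\le2e^{-t}$. Since $q\ge1+\log2$, we obtain
$$\varphi\le2e^{-q}\le e^{-q/2}.\tag{13}$$

**Rademacher entries.** If $p\le1/2$, then $\varphi\ge(1-p)^{sh}\ge e^{-2\zeta}$. By (13), $\zeta\ge q/4$, which is the claim.

**Gaussian entries, lower tail.** Now $Y$ has the law of $\zeta^{-1}\sum_kM_kg_k^2$, where the $M_k$ are binomial with parameters $(h,p)$, the $g_k$ are standard Gaussian, and all are independent.

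By Markov's inequality, $\sum_kM_k<2\zeta$ with probability at least $1/2$. In that case at most $\min(s,2\zeta)$ of the $M_k$ are nonzero, and $Y<1/2$ if the corresponding $g_k$ all satisfy $|g_k|\le1/2$. Thus $\varphi\ge\frac12\,3^{-\min(s,2\zeta)}$. With (13) and $q\ge1+\log2$, this gives
$$s\ge q/13,\qquad\zeta\ge q/26.\tag{14}$$

**Gaussian entries, upper tail.** Let $\ell_0=\log(2+s/q)$, and let $\epsilon\le1/26$ be a small universal constant. Suppose for contradiction that
$$\zeta\le\epsilon q\min(h,\epsilon q/\ell_0).$$
Set $j=\lceil\zeta/(\epsilon q)\rceil$. By (14), $\zeta/(\epsilon q)\ge1$, and hence
$$j\le h,\qquad1\le j\le\frac{2\zeta}{\epsilon q}\le\frac{2\epsilon q}{\ell_0}.$$

Split the $h$ trials defining $M_1$ into $j$ groups, each of size at least $h/(2j)$. We have $hp/(2j)=\zeta/(2js)\ge\epsilon q/(4s)$. So each group contains a success with probability at least
$$1-e^{-\epsilon q/(4s)}\ge\frac\epsilon{8(2+s/q)}.$$
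Since $\ell_0\ge\log2$, it follows that
$$\mathbb P(M_1\ge j)\ge\exp\big(-j(\ell_0+\log(8/\epsilon))\big)\ge\exp\big(-C\epsilon\log(8/\epsilon)\,q\big).$$

We also have $2\epsilon q\ge\ell_0\ge\log2$, so $\mathbb P(g_1^2\ge2\epsilon q)\ge e^{-C\epsilon q}$. When both events occur, $Y\ge2\epsilon qj/\zeta\ge2$. Therefore $\varphi\ge\exp(-C\epsilon\log(8/\epsilon)\,q)$, which contradicts (13) for $\epsilon$ small enough.

Thus $\zeta>\epsilon q\min(h,\epsilon q/\ell_0)$. Combining this with (14), we get $s\ge c_0t$ and $\zeta\ge c_0q\min(h,1+q/\ell_0)$. Dividing the last inequality by $h$ completes the proof. ∎
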